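# Which gains allow a set of directions to be learned efficiently?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner repeatedly proposes $k$ orthonormal directions in $\mathbb R^n$ and is scored by a rotation-invariant gain. Koolen, Nie and Warmuth solved this problem for one quadratic gain and asked which other kernels can be handled. We answer the question for every fixed $k$ and every Hölder continuous invariant gain. Under the randomized Exponential Time Hypothesis, a polynomial-time learner with regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ exists if and only if the gain is a polynomial of degree at most two. In particular, up to affine changes, the PCA gain is the only efficiently learnable gain on subspaces. For polynomial kernels and all analytic gains the assumption $\mathrm{NP}\ne\mathrm{RP}$ suffices. The general result is not a matter of NP-hardness: we exhibit a smooth non-quadratic gain that can be learned in quasi-polynomial time.

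## 1. Introduction

We study a sequential game played with sets of directions. Call a matrix $U\in\mathbb R^{n\times k}$ with $U^\top U=I$ a *$k$-frame*. In trial $t$ the learner chooses a $k$-frame $U_t$, nature reveals an $m$-frame $X_t$, and the learner gains
$$G(U_t^\top X_t).\tag{1.1}$$
The set sizes $k,m$ and the function $G$ are fixed, while the dimension $n$ grows. A score that is unchanged when the same orthogonal map is applied to both frames depends only on $U^\top X$. So (1.1) is the general form of a gain with no preferred coordinate system. It covers many familiar problems.

- For $m=1$, the gain $\sum_i(u_i^\top x+c)^2$ is the directional gain of Koolen, Nie and Warmuth (2013). The case $c=0$ is PCA.
- For $k=m=1$ we get every dot-product kernel $g(u^\top x)$. Examples are the polynomial and Gaussian kernels, the $L_1$-PCA gain $|t|$, and the contrast $\log\cosh t$ of independent component analysis.
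- The gain need not be a sum over directions. It may be $\max_i u_i^\top x$, or minus the distance from $x$ to the span of $U$.
- For $m>1$ it may be any function of the principal angles between two subspaces, such as the Binet–Cauchy kernel $\det(U^\top X)^2$.

The *regret* after $T$ trials is
$$\max_U\sum_{t=1}^TG(U^\top X_t)\;-\;\mathbb E\sum_{t=1}^TG(U_t^\top X_t).$$
For Hölder continuous $G$, exponential weights on a fine net has regret $O(\sqrt{nT\log T})$. The difficulty is the running time.

Koolen et al. obtain an efficient algorithm by maintaining the first two moments of a random frame. They close by asking whether this can be done for polynomial kernels of higher order, and what a kernel needs in general for their approach to work. We determine exactly which gains can be learned efficiently by any approach: *the polynomials of degree at most two* (Theorem 2.1).

Hardness of a particular cubic objective is not surprising. Two obstacles stand between that and a statement about all gains.

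First, a gain can be non-quadratic in a way that is almost invisible in high dimension. For instance, it may be quadratic except when two directions nearly coincide. This obstacle is real, since Appendix A gives a non-quadratic gain that is learnable in quasi-polynomial time. We show that every non-polynomial gain has harmonics of arbitrarily high degree and strength $2^{-O(n)}$, with a constant in the exponent that does not depend on the degree. Harmonics of high degree let us pack arbitrarily many Boolean variables into each coordinate, which outweighs this loss.

Second, for $k>1$ the gain imposes an unknown tensor that couples the $k$ directions, so the learner need not behave as if it played a single vector. We give one reduction that works for every such tensor.

### Related work

Efficient algorithms are known for online PCA (Warmuth and Kuzmin, 2008) and for the directional gain (Koolen et al., 2013). Our positive result for general quadratic gains is a direct combination of Follow the Perturbed Leader (Kalai and Vempala, 2005; Suggala and Netrapalli, 2020) with algorithms for a fixed number of quadratic constraints (Barvinok, 1993; Bienstock, 2016). When $k$ grows, general quadratic optimization over frames is NP-hard (Lai et al., 2026; Shu, 2026).

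Earlier hardness results concern particular objectives. They include cubic forms (Nesterov, 2003; Hillar and Lim, 2013), $L_1$-PCA (McCoy and Tropp, 2011), robust subspace fitting (Clarkson and Woodruff, 2015), and a ramp loss on the unit ball (Zhang et al., 2015). We know of no earlier classification of all invariant gains, even for $k=m=1$.

Several of our tools are borrowed. Lemma 3.1 is a form of the Funk–Hecke formula for the Stiefel harmonics of Gelbart (1974). Daniely et al. (2014) used spherical harmonics to prove lower bounds against kernel methods. Lemma 3.3 uses incomplete polynomials in the sense of Lorentz (1977). Grouping Boolean variables into a large alphabet is standard (see Traxler, 2008). Symmetry tests and the Nullstellensatz are used to detect product tensors by Harrow and Montanaro (2013) and Johnston et al. (2022).

### Outline

Section 2 states the characterization, proves its easy direction, and passes to an offline problem. Section 3 finds a harmonic of high degree in the gain. Section 4 uses that harmonic to solve 3SAT, and Section 5 lists open problems.

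## 2. The characterization

The domain of $G$ is the set $\mathbb B$ of $k\times m$ matrices of operator norm at most one. We assume that $G$ is Hölder continuous with some positive exponent. For the positive result only, we also assume that $G$ can be evaluated to accuracy $\epsilon$ in time $\mathrm{poly}(1/\epsilon)$.

Frames are exchanged as rational matrices. Any frame can be rounded to a rational one within distance $2^{-b}$ in time $\mathrm{poly}(n,b)$, by rounding the normals in a Householder factorization.

We call $G$ *efficiently learnable* if there are constants $C,\alpha>0$ and a randomized learner with the following two properties. Given $n$ and $T$, its regret on every fixed sequence is at most $Cn^CT^{1-\alpha}$. Its running time is polynomial in $n$, $T$ and the bit length of the instances.

The *randomized Exponential Time Hypothesis* (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{cN})$ (see Impagliazzo and Paturi, 2001). It implies $\mathrm{NP}\ne\mathrm{RP}$.

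Finally, we say that $G$ has a *non-quadratic leading term* if
$$G(M)=Q(M)+H(M)+o(\|M\|^a)\qquad(M\to0).\tag{2.1}$$
Here $Q$ is a polynomial of degree at most two, while $H$ is continuous, positively homogeneous of degree $a>0$, and not a polynomial of degree at most two. Every non-quadratic gain that is analytic in the interior of $\mathbb B$ has this property. So do $|t|$ and, for $k\ge2$, $\max_iu_i^\top x$.

**Theorem 2.1** *Fix $k,m\ge1$ and a gain $G$ as above.*

*(a) If $G$ is a polynomial of degree at most two, then it is efficiently learnable, with regret $O(n^{3/2}\sqrt T)$.*

*(b) Under randomized ETH, no other $G$ is efficiently learnable.*

*(c) If $G$ has a non-quadratic leading term and is efficiently learnable, then $\mathrm{NP}=\mathrm{RP}$.*

**Proof** For (a) we use Follow the Perturbed Leader (FTPL). In each trial it maximizes the past gain plus a linear function whose coefficients are independent exponential variables of rate $\eta$. Suppose the domain is a subset of $[-1,1]^d$, the gains are $O(1)$-Lipschitz in the $\ell_1$ norm, and each maximization has additive error $\epsilon$. Then the regret is $O(\eta d^2T+d/\eta+\epsilon T)$ (Suggala and Netrapalli, 2020, Theorem 1). We take $d=nk$, $\eta=(nT)^{-1/2}$ and $\epsilon=T^{-1/2}$.

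Each step maximizes a quadratic subject to $U^\top U=I$, to which we add the redundant constraint $\|U\|_F^2\le k$. For a fixed number of quadratic constraints, one of them strictly convex, Bienstock (2016) finds a $\zeta$-feasible point whose value is at least the optimum minus $\zeta$. The time is polynomial in the input size and $\log(1/\zeta)$. Such a point is within $O(\zeta)$ of a frame, and rounding it completes the step.

Parts (b) and (c) are proved in Sections 3 and 4. ■

In particular, $\sum_i(u_i^\top x+c)^d$ is not efficiently learnable for any integer $d\ge3$, any $c$ and any $k$, unless $\mathrm{NP}=\mathrm{RP}$. For subspaces the theorem takes the following form.

**Corollary 2.2** *Assume randomized ETH, and suppose the gain depends only on the spans of $U$ and $X$. Then it is efficiently learnable if and only if it equals $a+b\operatorname{tr}(UU^\top XX^\top)$ for constants $a,b$.*

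**Proof** Such a $G$ is invariant under sign changes and permutations of rows and of columns. If it has degree at most two, the sign changes remove all non-constant monomials except the squares $M_{ij}^2$. The permutations make the coefficients of these squares equal. ■

### 2.1. The offline problem

From now on $X$ denotes a uniformly random $m$-frame. Our lower bounds use the learner only through the next lemma.

**Lemma 2.3** *Let $G$ be efficiently learnable. There is a constant $C_1$ with the following property. Let $h$ be a polynomial with $\mathbb E\,h(X)=0$ and $|h|\le1$ on $m$-frames, and let $0<\epsilon\le1/2$. With probability at least $1/2$ we can find a $k$-frame that maximizes*
$$U\mapsto\mathbb E\big[G(U^\top X)\,h(X)\big]\tag{2.2}$$
*to within $\epsilon$, using $(n/\epsilon)^{C_1}$ steps and evaluations of $h$.*

**Proof** Draw independent instances with density $1+h$ by rejection sampling. The expected gain of $U$ is then (2.2) plus a constant. By Hölder continuity, sampling with $\mathrm{poly}(n,\log(1/\epsilon))$ bits changes this expectation by at most $\epsilon/8$, uniformly in $U$. (The polynomials we use have constant degree.)

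Choose $T=\mathrm{poly}(n/\epsilon)$ so that the regret is at most $\epsilon T/4$, and output $U_t$ for a uniformly random $t$. Since $U_t$ is independent of $X_t$, its expected suboptimality in (2.2) is at most $\epsilon/2$. Now apply Markov's inequality. ■

## 3. The harmonics of a gain

Assume $n\ge2k+m$. Let $M$ consist of the first $k$ rows of $X$, and $M'$ of the next $k$ rows. For a matrix $Y$ with $m$ columns and $b\in[m]^\ell$, write $Y_b=Ye_{b_1}\otimes\dots\otimes Ye_{b_\ell}$. Define
$$c(G,b)=\mathbb E\big[G(M)\,(M+\mathrm iM')_b\big]\in(\mathbb C^k)^{\otimes\ell},\qquad\gamma_{n,\ell}=\max_{b\in[m]^\ell}\|c(G,b)\|.$$
As $b$ varies, the entries of $(M+\mathrm iM')_b$ run through all monomials of degree $\ell$ in the entries of $M+\mathrm iM'$.

We first show that these tensors determine (2.2) for a large family of polynomials $h$. We then bound $\gamma_{n,\ell}$ from below.

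### 3.1. An exact formula for the expected gain

**Lemma 3.1** *Let $J$ be a complex matrix with $n$ columns and $JJ^\top=0$. For every $k$-frame $U$,*
$$\mathbb E\big[G(U^\top X)\,(JX)_b\big]=(JU)^{\otimes\ell}\,c(G,b).\tag{3.1}$$
*If $G$ is a polynomial of degree less than $\ell$, then $c(G,b)=0$.*

**Proof** Replacing $J$ by $JO$ for an orthogonal matrix $O$, we may assume $U=[e_1,\dots,e_k]$. The tensor $\Psi=\mathbb E[G(M)X_b]$ is invariant under orthogonal maps of the last $n-k$ coordinates. We apply the first fundamental theorem for the orthogonal group (Weyl, 1939). It shows that $\Psi$ is a linear combination of tensor products, with slots in any order, of the vectors $e_1,\dots,e_k$ and the tensor
$$\sum_{i>k}e_i\otimes e_i=\sum_{i\le n}e_i\otimes e_i-\sum_{i\le k}e_i\otimes e_i.$$
Hence $\Psi=U^{\otimes\ell}c+\Psi'$ for some $c$, where every term of $\Psi'$ contains the factor $\sum_{i\le n}e_i\otimes e_i$. The map $J\otimes J$ annihilates this factor. So $J^{\otimes\ell}\Psi=(JU)^{\otimes\ell}c$ for every admissible $J$. The choice $J=[I_k\ \ \mathrm iI_k\ \ 0]$ identifies $c$ as $c(G,b)$.

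For the second claim, keep this $J$ and put $U=[\cos\varphi\,I_k\ \ \sin\varphi\,I_k\ \ 0]^\top$. The left side of (3.1) is a trigonometric polynomial in $\varphi$ of degree less than $\ell$. The right side is $e^{\mathrm i\ell\varphi}c(G,b)$. ■

### 3.2. Gains with a leading term

**Lemma 3.2** *If $G$ satisfies (2.1), then there is an $\ell\ge3$ with $\gamma_{n,\ell}=\Omega(n^{-(a+\ell)/2})$.*

**Proof** The pair $\sqrt n(M,M')$ has bounded moments of each order and converges in distribution to a pair $(\Gamma,\Gamma')$ of independent standard Gaussian matrices. As $r$ runs through the monomials, $\mathbb E[r(\Gamma+\mathrm i\Gamma')\mid\Gamma]$ runs through the Hermite basis. Since $H$ is not a polynomial of degree at most two, some monomial $r$ of degree $\ell\ge3$ has $\mathbb E[H(\Gamma)r(\Gamma+\mathrm i\Gamma')]\ne0$.

The functions $n^{a/2}(G-Q)(\cdot/\sqrt n)$ converge locally uniformly to $H$ and are bounded by a constant times $\|\cdot\|^a$. By Lemma 3.1, subtracting $Q$ does not change the coefficients of degree $\ell$. Therefore
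$$n^{(a+\ell)/2}\,\mathbb E[G(M)r(M+\mathrm iM')]\to\mathbb E[H(\Gamma)r(\Gamma+\mathrm i\Gamma')]\ne0.\qquad■$$

### 3.3. Arbitrary gains

For a general gain we have no control over any single dimension, so we search a window of dimensions. It is essential that $C_0$ below does not depend on $\ell_0$.

**Lemma 3.3** *Suppose $G$ is not a polynomial. There is a constant $C_0$, and for every $\ell_0\ge1$ there is an $\ell_1$, such that for all sufficiently large $n_0$,*
$$\max\big\{\gamma_{n,\ell}:\ n_0\le n\le C_0n_0,\ \ \ell_0\le\ell\le\ell_1\big\}\ \ge\ 2^{-C_0n_0}.$$

**Proof** Let $D(M)=\det(I-M^\top M)$, so that $0\le D\le1$ on $\mathbb B$. In dimension $n=2j+k+m+1$, the density of $M$ is proportional to $D^j$ (Eaton, 1989, Chapter 7). Put
$$\langle f,f'\rangle_j=\int_{\mathbb B}ff'D^j.$$
The associated norms $\|\cdot\|_j$ decrease with $j$.

The sets $\{M\in\mathbb B:D>1/K\}$ are open, and they increase to the interior of $\mathbb B$ as $K\to\infty$. Fix an integer $K\ge2$ such that $G$ is not a polynomial on $\Omega=\{M\in\mathbb B:D>1/K\}$. This choice depends only on $G$.

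Let $\mathcal L$ be the space of polynomials of degree less than $\ell_0$. Polynomials are dense in $L^2(\Omega)$. So there is a polynomial $p$ that is orthogonal to $\mathcal L$ in $L^2(\Omega)$ and has $\int_\Omega Gp=1$. Let $\ell_1=\max\{\deg p,\ell_0+2m\}$, and let $\mathcal P$ be the space of polynomials of degree at most $\ell_1$. Below, $C$ denotes constants independent of $n_0$.

*Step 1: a weight built from the window.* Define
$$\omega=\Pr\big[\mathrm{Binomial}(Kn_0,D)\ge n_0\big]=\sum_{j=n_0}^{Kn_0}a_jD^j.$$
Expanding the binomial probabilities gives $\sum_j|a_j|\le3^{Kn_0}$. As $n_0\to\infty$, the weight $\omega$ converges boundedly and almost everywhere to the indicator of $\Omega$.

Let $\tilde p$ be $p$ minus its projection on $\mathcal L$ in $L^2(\omega)$. Then $\tilde p\to p$ in $\mathcal P$. So for large $n_0$ we have $\|\tilde p\|_\infty\le C$ and $\int G\tilde p\,\omega\ge1/2$.

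*Step 2: some dimension sees a high-degree part.* With respect to $\langle\cdot,\cdot\rangle_j$, let $G_j$ be the projection of $G$ on $\mathcal L$, and let $G_j+E_j$ be its projection on $\mathcal P$. Put $\eta=\max_{n_0\le j\le Kn_0}\|E_j\|_j$.

For $r\in\mathcal L$ we have $rD\in\mathcal P$, and so
$$\langle G_{j+1}-G_j,r\rangle_{j+1}=\langle G-G_j,rD\rangle_j=\langle E_j,rD\rangle_j\le\eta\|r\|_{j+1}.$$
Thus $\|G_{j+1}-G_j\|_{j+1}\le\eta$. Summing gives $\|G_j-G_{n_0}\|_j\le(j-n_0)\eta$. Since $\tilde p$ is orthogonal to $G_{n_0}$ in $L^2(\omega)$,
$$\frac12\le\int(G-G_{n_0})\tilde p\,\omega=\sum_ja_j\langle E_j+G_j-G_{n_0},\tilde p\rangle_j\le C\,3^{Kn_0}n_0\,\eta.$$
Hence $\eta\ge4^{-Kn_0}$ for large $n_0$.

Fix a $j$ attaining $\eta$, and let $n=2j+k+m+1$. Then $\langle G,E_j\rangle_j=\eta^2$. Also $D^j\ge1/4$ on the Frobenius ball of radius $j^{-1/2}$. Rescaling this ball and using the equivalence of norms on $\mathcal P$, we obtain
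$$\mathbb E[G(M)E_j(M)]\ge\eta^2/C,\qquad\|E_j\|_\infty\le n_0^C\,\eta.\tag{3.2}$$

*Step 3: from $E_j$ to a monomial.* Define $(\mathcal Jr)(M)=\mathbb E[r(M+\mathrm iM')\mid M]$. Given $M$, the last $n-k$ rows of $X$ are distributed as $WB$. Here $W$ is a uniform $m$-frame in $\mathbb R^{n-k}$ and $B$ is any $m\times m$ matrix with $B^\top B=I-M^\top M$.

Averaging over $W$ produces a polynomial in $(M,B)$ that is invariant under $B\mapsto OB$ for orthogonal $O$. By the first fundamental theorem it is a polynomial in $M$ and $B^\top B$. Therefore $\mathcal J$ maps polynomials to polynomials and does not increase degrees. It preserves real polynomials because $M'$ is symmetrically distributed.

Since $\mathbb E[\|M'\|_F^2\mid M]\le km/(n-k)$, we have $\|\mathcal Jr-r\|_\infty\le Cn^{-1/2}\|r\|_\infty$ on $\mathcal P$. For large $n_0$ we may therefore write $E_j=\mathcal Jr$ with $r\in\mathcal P$ and $\|r\|_\infty\le2\|E_j\|_\infty$.

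Split $r=r_{\rm lo}+r_{\rm hi}$, where $r_{\rm hi}$ collects the monomials of degree at least $\ell_0$. By the second claim of Lemma 3.1, $\mathcal Jr_{\rm hi}$ is orthogonal to $\mathcal L$. So is $E_j$. Since $\mathcal Jr_{\rm lo}$ lies in $\mathcal L$, it must vanish. Consequently
$$\mathbb E[G(M)E_j(M)]=\mathbb E[G(M)\,r_{\rm hi}(M+\mathrm iM')]\le C\|E_j\|_\infty\max_{\ell_0\le\ell\le\ell_1}\gamma_{n,\ell}.$$
By (3.2) the maximum is at least $5^{-Kn_0}$ for large $n_0$. The lemma follows with $C_0=3K$. ■

## 4. The reduction

By Lemmas 2.3 and 3.1, an efficient learner approximately maximizes linear functions of $(JU)^{\otimes\ell}c$. The tensor $c$ is dictated by the gain. We now show that this solves 3SAT whatever $c$ is.

Fix an integer $p\ge1$ and put
$$q=2^p,\qquad w=3qk.$$
We are given a 3-CNF formula on $N$ variables without repeated clauses. In this section, exponents written $O(1)$ may depend on $G$, $k$, $m$, $p$ and $\ell$.

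### 4.1. Encoding the formula

Split the variables into $\lceil N/p\rceil$ groups of size $p$, adding dummy variables if needed. Identify the assignments to one group with $\{1,\dots,q\}$. Let $\nu=\lceil N/p\rceil+1$ and $z=(z_0,\dots,z_{\nu-1})\in\mathbb C^\nu$. Consider the forms
$$\prod_{a=1}^q(z_i-az_0)\qquad\text{and}\qquad\prod_{i\in I}\ \prod_{a\ne a_i}(z_i-az_0).\tag{4.1}$$
There is one form of the first kind for every group $i$. There is one of the second kind for every clause and every assignment $(a_i)_{i\in I}$ that falsifies it, where $I$ is the set of at most three groups that the clause meets.

Bring each form to degree $3q$ by multiplying it by a power of $z_r$, once for every $r$. This gives $N^{O(1)}$ forms $f_i$. If $(a_1,a_2,\dots)$ satisfies the formula, then the real unit vector proportional to $(1,a_1,a_2,\dots)$ is a common zero of the $f_i$. We call it a *solution vector*.

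**Lemma 4.1** *There is a $\delta_0=N^{-O(1)}$ such that, if a unit vector $z\in\mathbb C^\nu$ has $|f_i(z)|\le\delta_0$ for all $i$, then rounding the ratios $z_i/z_0$ gives a satisfying assignment.*

**Proof** Some coordinate has modulus at least $\nu^{-1/2}$. So the forms (4.1) have modulus at most $\delta_1=\delta_0\nu^{3q/2}$. Hence each $z_i$ with $i\ge1$ is within $\delta_1^{1/q}$ of $a_iz_0$ for some $a_i\in\{1,\dots,q\}$.

It follows that $1\le\sqrt\nu\,(q|z_0|+\delta_1^{1/q})$. For small enough $\delta_0$ this gives $|z_0|\ge1/(2q\sqrt\nu)$ and $\delta_1^{1/q}<|z_0|/2$. Thus rounding recovers the $a_i$. If they falsified a clause, the corresponding form would have modulus at least $(|z_0|/2)^{3q}$. This exceeds $\delta_1$ for a suitable $\delta_0=N^{-O(1)}$. ■

### 4.2. A test that is sound against rank $k$

Identify $f_i$ with the real symmetric tensor for which $f_i(z)=f_i^\top z^{\otimes3q}$. Let
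$$A=\frac{\sum_if_if_i^\top}{\sum_i\|f_i\|^2},\qquad\Pi=S\,(I-A\otimes I)\,S.$$
Here $S$ is the orthogonal projector onto the symmetric tensors in $(\mathbb C^\nu)^{\otimes w}$, and $A$ acts on the first $3q$ slots. The matrix $\Pi$ is real and $0\preceq\Pi\preceq I$. Every solution vector satisfies $\Pi z^{\otimes w}=z^{\otimes w}$.

A learner with $k$ directions need not present a product tensor to this test. The next lemma shows that a rank bound in one slot is enough.

**Lemma 4.2** *There is a $\delta=N^{-O(1)}$ with the following property. Let $R\subseteq\mathbb C^\nu$ be a subspace of dimension at most $k$. Suppose some nonzero $\xi\in R\otimes(\mathbb C^\nu)^{\otimes(w-1)}$ has $\|\Pi\xi\|\ge(1-\delta)\|\xi\|$. Then a satisfying assignment can be computed from an orthonormal basis of $R$ in time $N^{O(1)}$.*

**Proof** Normalize $\xi$. Since $\xi^*\Pi\xi\ge\|\Pi\xi\|^2\ge1-2\delta$, we have
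$$\|\xi-S\xi\|^2+\|(A^{1/2}\otimes I)S\xi\|^2\le2\delta.$$
Let $P$ be the orthogonal projector onto $R$. Applying $P$ in the first slot moves $S\xi$ by at most $\sqrt{2\delta}$. By symmetry the same holds in every slot. So $\zeta=P^{\otimes w}S\xi\in\mathrm{Sym}^w(R)$ is within $w\sqrt{2\delta}$ of $S\xi$. For small $\delta$ this gives
$$\|\zeta\|\ge1/2,\qquad\zeta^*(A\otimes I)\zeta\le2(w+1)^2\delta.\tag{4.2}$$

The rest of the argument takes place in the constant dimension $r=\dim R$. For a Hermitian operator $0\preceq B\preceq I$ on $\mathrm{Sym}^{3q}(\mathbb C^r)$, let
$$\mu(B)=\min_{\|z\|=1}(z^{\otimes3q})^*B\,z^{\otimes3q},\qquad\lambda(B)=\min_{\zeta\in\mathrm{Sym}^w(\mathbb C^r),\ \|\zeta\|=1}\zeta^*(B\otimes I)\zeta.$$

We claim that $\mu(B)>0$ implies $\lambda(B)>0$. Macaulay's theorem states that forms of degree $d$ in $r$ complex variables with no common nonzero root generate an ideal containing every form of degree at least $r(d-1)+1$ (see Lazard, 1983). If $\mu(B)>0$, this applies to the coordinates of $Bz^{\otimes3q}$, which therefore generate all forms of degree $w$. View forms of degree $w$ as linear functionals on $\mathrm{Sym}^w(\mathbb C^r)$. A symmetric tensor with $(B\otimes I)\zeta=0$ is then annihilated by every linear functional, so it is zero. This proves the claim.

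The functions $\mu$ and $\lambda$ are continuous and semialgebraic on a compact semialgebraic set, and $\mu$ vanishes wherever $\lambda$ does. Łojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7) gives $\mu^C\le C\lambda$, with $C$ depending only on $k$ and $q$.

Apply this to the compression of $A$ to $\mathrm{Sym}^{3q}(R)$, and use (4.2). For a suitable $\delta=N^{-O(1)}$, some unit $z\in R$ has $|f_i(z)|\le\delta_0/2$ for all $i$. The $f_i$ are $O(1)$-Lipschitz on the unit ball. So a net of size $N^{O(1)}$ on the unit sphere of $R$ contains a point to which Lemma 4.1 applies. ■

### 4.3. Planting the test in an arbitrary tensor

A *layout* of order $\ell$ is a list $(d_1,\dots,d_s\mid d_{s+1},\dots,d_\ell)$ of nonnegative integers in which $d_1=1$ and each side sums to $w$. We use two layouts:
$$\text{wide: }(1,\,w-1\mid w,0,\dots,0),\qquad\text{narrow: }(\underbrace{1,\dots,1}_w\mid\underbrace{1,\dots,1}_w,0,\dots,0).$$
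The wide layout exists for every $\ell\ge3$, and the narrow one for $\ell\ge2w$. There is no layout of order two.

Let $\mathcal D$ be the set of distinct entries of the layout, so $|\mathcal D|\le4$. For $d\in\mathcal D$ let $\mathcal H_d=\mathbb C^k\otimes(\mathbb C^\nu)^{\otimes d}$. Suppose that
$$n\ge k+2k\sum_{d\in\mathcal D}\nu^d.\tag{4.3}$$
Define $J:\mathbb R^n\to\bigoplus_d\mathcal H_d$ by $(Jx)_i=x_{2i-1}+\mathrm ix_{2i}$. Then $JJ^\top=0$, and at least $k$ coordinates of $\mathbb R^n$ are unused.

For a $k$-frame $U$, let $Z_d:\mathbb C^k\to\mathcal H_d$ be block $d$ of $JU$. The block $Z_1$ is a stack of $k$ matrices of size $\nu\times k$. Denote their column spaces by $R_1(U),\dots,R_k(U)$.

Given a tensor $\theta\in(\bigoplus_d\mathcal H_d)^{\otimes\ell}$, project slot $i$ onto $\mathcal H_{d_i}$ for each $i$. Flatten the result into a matrix $[\theta]$ whose rows correspond to the first $s$ slots. After reordering factors, its rows are indexed by $[k]^s\times[\nu]^w$ and its columns by $[k]^{\ell-s}\times[\nu]^w$. For a complex $k^s\times k^{\ell-s}$ matrix $O$ of operator norm at most one, define the real-linear functional
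$$\Theta_O(\theta)=\operatorname{Re}\operatorname{tr}\big((O\otimes\Pi)^*[\theta]\big).$$
We write $\|\cdot\|_*$ for the nuclear norm.

**Theorem 4.3** *Fix one of the two layouts and a unit tensor $c\in(\mathbb C^k)^{\otimes\ell}$. Write $\theta(U)=(JU)^{\otimes\ell}c$. There are a number $v\ge2^{-\ell}$ and a matrix $O$ of operator norm at most one such that:*

*(i) Every $k$-frame has $\|[\theta(U)]\|_*\le v$.*

*(ii) If the formula is satisfiable, then some $k$-frame has $\Theta_O(\theta(U))=v$.*

*(iii) If $\Theta_O(\theta(U))\ge(1-\delta)v$, then some $R_a(U)$ satisfies the hypothesis of Lemma 4.2.*

**Proof** We first solve a problem of constant size. Let $\hat c$ be $c$ flattened to a $k^s\times k^{\ell-s}$ matrix. For complex $k\times k$ matrices $(Y_d)_{d\in\mathcal D}$, put
$$\tau(Y)=(Y_{d_1}\otimes\dots\otimes Y_{d_s})\ \hat c\ (Y_{d_{s+1}}\otimes\dots\otimes Y_{d_\ell})^\top.$$
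Let $v$ be the maximum of $\|\tau(Y)\|_*$ subject to $\operatorname{Re}\sum_dY_d^*Y_d\preceq I$, and let $Y^\circ$ attain it. The choice $Y_d=I/2$ shows that $v\ge2^{-\ell}$. By duality of the nuclear and operator norms, there is an $O$ of operator norm at most one with $\operatorname{tr}(O^*\tau(Y^\circ))=v$.

For (i), note that $\operatorname{Re}\sum_dZ_d^*Z_d$ is the Gram matrix of the rows of $U$ used by $J$, so it is at most $I$. Write $Z_d=V_dY_d$, with $V_d$ an isometry and $Y_d=(Z_d^*Z_d)^{1/2}$. Then $Y$ is feasible, and $[\theta(U)]$ has the same nonzero singular values as $\tau(Y)$.

For (ii), take a solution vector $z$ and set $Z_d=Y_d^\circ\otimes z^{\otimes d}$. Fill $k$ unused rows of $U$ with $(I-\operatorname{Re}\sum_dZ_d^*Z_d)^{1/2}$ and the remaining rows with zeros. This is a frame, and
$$[\theta(U)]=\tau(Y^\circ)\otimes z^{\otimes w}(z^{\otimes w})^\top.$$
Since $z$ is a real unit vector and $\Pi$ fixes $z^{\otimes w}$, the value of $\Theta_O$ is $v$.

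For (iii), take a singular value decomposition $[\theta(U)]=\sum_i\sigma_i\xi_i\chi_i^*$ with $\sigma_i>0$. Then
$$(1-\delta)v\le\sum_i\sigma_i\,|\chi_i^*(O^*\otimes\Pi)\xi_i|\le\sum_i\sigma_i\|(I\otimes\Pi)\xi_i\|.$$
By (i) we have $\sum_i\sigma_i\le v$. So some left singular vector $\xi$ has $\|(I\otimes\Pi)\xi\|\ge1-\delta$.

Write $\xi=\sum_{a\in[k]^s}e_a\otimes\xi^{(a)}$. Some nonzero component satisfies $\|\Pi\xi^{(a)}\|\ge(1-\delta)\|\xi^{(a)}\|$. Finally, $\xi$ lies in the range of $Z_{d_1}\otimes\dots\otimes Z_{d_s}$, and $d_1=1$. Therefore $\xi^{(a)}\in R_{a_1}(U)\otimes(\mathbb C^\nu)^{\otimes(w-1)}$. ■

### 4.4. Choosing the parameters

**Proof of Theorem 2.1(b) and (c)** Let $G$ be efficiently learnable. Suppose we are given a layout of order $\ell$, a dimension $n$ satisfying (4.3), and a number $0<\gamma\le1$ with $\gamma_{n,\ell}\ge\gamma$.

The matrices $O$ range over a ball of constant dimension. So this ball has a rational $\delta/4$-net in operator norm of size $N^{O(1)}$. For every $O'$ in the net and every $b\in[m]^\ell$, do the following.

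1. Set $h(X)=\Theta_{O'}((JX)_b)$.
2. Run Lemma 2.3 with $\epsilon=\gamma\delta2^{-\ell-1}$ to obtain a frame $U$.
3. Run the search of Lemma 4.2 on each $R_a(U)$. Accept if it finds a satisfying assignment.

Lemma 2.3 applies to $h$. Indeed, $[(JX)_b]$ has rank at most one and norm at most one, so $|h|\le1$. Lemma 3.1 applied to the constant gain gives $\mathbb E\,h=0$. Evaluating $h$ takes $N^{O(1)}$ arithmetic operations.

An unsatisfiable formula is never accepted. Suppose the formula is satisfiable. Consider a $b$ with $\|c(G,b)\|\ge\gamma$, and apply Theorem 4.3 to $c=c(G,b)/\|c(G,b)\|$. Let $O'$ be within $\delta/4$ of the resulting $O$. By (3.1),
$$\mathbb E[G(U^\top X)h(X)]=\|c(G,b)\|\ \Theta_{O'}(\theta(U)).$$
By (i), $\Theta_O(\theta(U))$ and $\Theta_{O'}(\theta(U))$ differ by at most $\delta v/4$ for every frame. So by (ii), with probability at least $1/2$, step 2 returns a frame with
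$$\Theta_O(\theta(U))\ge v-\delta v/2-\epsilon/\gamma\ge(1-\delta)v.$$
By (iii), step 3 then accepts.

For (c), take $p=1$, the degree $\ell$ from Lemma 3.2, the wide layout, and equality in (4.3). Then $n=N^{O(1)}$, and for large $N$ we may take $\gamma=N^{-O(1)}$. The procedure runs in polynomial time, so $\mathrm{NP}=\mathrm{RP}$.

For (b), polynomials of degree at least three are covered by (c). So let $G$ be non-polynomial and let $p$ be arbitrary. Apply Lemma 3.3 with $\ell_0=2w$ and $n_0=k+2k(\nu+1)$. Run the procedure with the narrow layout and $\gamma=2^{-C_0n_0}$, for every $n\in[n_0,C_0n_0]$ and every $\ell\in[\ell_0,\ell_1]$. For large $N$, at least one pair $(n,\ell)$ has $\gamma_{n,\ell}\ge\gamma$.

Each call to Lemma 2.3 uses $2^{C_0C_1n_0}N^{O(1)}$ steps and evaluations. Including the cost of arithmetic on the frames, the total time is
$$2^{C_2n_0}N^{O(1)}=2^{2kC_2N/p}\,N^{O(1)},$$
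where $C_2$ depends on $G$ and the learner but not on $p$. Since $p$ is arbitrary, this contradicts randomized ETH. ■

For gains with a non-quadratic leading term, the reduction only needs average regret $N^{-O(1)}$. Running the learner for $T=2^{\lceil\sqrt N\rceil}$ trials therefore gives a stronger conclusion under randomized ETH. For some $C=C(G)$, no polynomial-time learner has regret $O(T/\log^CT)$ uniformly in the dimension.

## 5. Conclusion

Koolen et al. exploited the fact that their gain is linear in the first two moments of the frame. For rotation-invariant gains and fixed set sizes, this property is both necessary and sufficient for efficient learning, assuming randomized ETH. No other choice of parameter space, projection or decomposition extends their scheme to a non-quadratic kernel in polynomial time.

Three questions remain. The intractable gains range from quasi-polynomial to NP-hard, and we do not know how to read the exact complexity from $G$. When $k$ grows with $n$, the directional gain stays tractable while general quadratic problems do not, so a finer classification is needed. Finally, it would be useful to know what fraction of the best gain a polynomial-time learner can guarantee for a given non-quadratic kernel.

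## Appendix A. Is every non-quadratic gain NP-hard?

The following gain is not efficiently learnable, by Theorem 2.1(b). However, a polynomial-time reduction from 3SAT to learning it would put NP in randomized quasi-polynomial time.

**Theorem A.1** *Let $k=m=1$ and $g(t)=e^{-2/t^2}$, with $g(0)=0$. For $T\ge2$ there is a learner with regret $O(n^{3/2}\sqrt T)$ whose running time is $(nT)^{O(\log^6T)}$ times a polynomial in the bit length.*

**Proof** The function $g$ is smooth, even and nonnegative. It is convex on $[-1,1]$, because $g''=(16t^{-6}-12t^{-4})g$. Choose $L=O(\log T)$ with $L\ge2$ and $16L^3e^{-2L}\le1/(4T)$, and put $\kappa=16L^3$. Treating $t^2\ge1/L$ and $t^2<1/L$ separately gives
$$g''\le\kappa g+\frac1{4T}.\tag{A.1}$$

We run FTPL as in Theorem 2.1(a). In each trial its perturbation $\sigma$ satisfies $1\le\|\sigma\|\le(nT)^3$, except with probability $O(T^{-1/2})$. In the exceptional case we play arbitrarily, at a total cost of $O(\sqrt T)$. It remains to maximize
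$$f(u)=\sum_ig(u^\top x_i)+\sigma^\top u$$
over the unit sphere to within $T^{-1/2}$, where the sum has at most $T$ terms.

*The multiplier is large.* Let $u_*$ be a maximizer, so that $\nabla f(u_*)=\lambda u_*$ with $\lambda\le\mathrm{poly}(nT)$. Convexity and $f(0)=0$ give $\lambda\ge f(u_*)$. Comparing $u_*$ with $\sigma/\|\sigma\|$ and with $-u_*$ gives
$$\lambda\ge1,\qquad\lambda\ge\sum_ig(u_*^\top x_i).$$
Hence $H=\sum_ig(u_*^\top x_i)\,x_ix_i^\top$ has trace at most $\lambda$.

*A few instances capture the curvature.* We build a subspace $V$ greedily, in the manner of column selection for low-rank approximation (Frieze et al., 2004). Start with $V=\{0\}$, and let $Q$ be the projector onto $V^\perp$. Suppose $\|QHQ\|>\lambda/(8\kappa)$. Then
$$\sum_ig(u_*^\top x_i)\,(Qx_i)^\top H(Qx_i)=\operatorname{tr}\big((QHQ)^2\big)>\frac{\lambda^2}{64\kappa^2},\qquad\sum_ig(u_*^\top x_i)\|Qx_i\|^2\le\lambda.$$
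So some $Qx_i$ has Rayleigh quotient above $\lambda/(64\kappa^2)$. Adding $x_i$ to $V$ lowers $\operatorname{tr}(QHQ)$ by that quotient. After at most $64\kappa^2$ steps we have $\|QHQ\|\le\lambda/(8\kappa)$.

*The remaining problem is concave.* Let $\zeta=(nT)^{-C}$ for a large constant $C$. The algorithm enumerates all spans $V$ of at most $64\kappa^2$ instances, a grid of points $a$ in the unit ball of $V$, and a grid of values $\hat\lambda$. There are $(nT)^{O(\kappa^2)}$ choices. In one of them $V$ is the subspace above, $a$ is within $\zeta/2$ of $(1-\zeta)(I-Q)u_*$, and $\lambda\le\hat\lambda\le\lambda+\zeta$. For this choice consider
$$\mathcal K=\Big\{b\in V^\perp:\ \|a+b\|\le1,\ \ \kappa\sum_ig\big((a+b)^\top x_i\big)\,Qx_ix_i^\top Q\preceq\frac{\hat\lambda}4I\Big\}.$$
This set is convex because $g$ is convex. It contains the ball of radius $\zeta/2$ in $V^\perp$ around $b_0=(1-\zeta)Qu_*$, since on that ball $a+b$ has norm at most one and is within $2\zeta$ of $u_*$.

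By (A.1), the function $\psi(b)=f(a+b)-\hat\lambda\|b\|^2/2$ has Hessian at most $-I/2$ on $\mathcal K$. The ellipsoid method finds a $\zeta$-maximizer $b$ of $\psi$ over $\mathcal K$ in polynomial time. Stationarity of $u_*$ gives $\|\nabla\psi(b_0)\|\le\mathrm{poly}(nT)\,\zeta$. Strong concavity then gives
$$\tfrac14\|b-b_0\|^2\le\zeta+2\|\nabla\psi(b_0)\|.$$
So $a+b$ is within $\mathrm{poly}(nT)\sqrt\zeta$ of $u_*$. For large $C$, its normalization maximizes $f$ to within $T^{-1/2}/2$. The algorithm returns the best normalized candidate, computed to sufficient precision. ■
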